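# The Exact Boundary Between Possibility and Impossibility of Learnable Obfuscation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For which concept classes can data be encoded so that a server can train on it directly, yet cannot tell which learning task it was given? Xiao, Suh and Devadas (CCS 2024) proved that injective encodings cannot achieve this once the concept class is enlarged to shatter a large set. We answer the question for every fixed class on a finite domain, allowing arbitrary randomized encoders with a secret key.

Arbitrarily small distinguishing advantage is attainable at a fixed sample complexity if and only if the domain can be arranged on a circle so that every concept is an arc. In particular, three concepts on four points already force impossibility, while two concepts never do. For classes such as halfplanes and rectangles we also give an efficient attack with inverse-polynomial advantage, which rules out every polynomial sample complexity. For classes that shatter a large set, we raise the known success probability from 2/3 to 3/4, with fewer samples and without injectivity.

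## KEYWORDS

learnable obfuscation; instance encoding; impossibility; circular-ones property; order-revealing encryption.

## 1 INTRODUCTION

A user who outsources training would like to encode each sample under a secret key and let the server run a learning algorithm on the result. Xiao, Suh and Devadas [15] formalized this as *learnable obfuscation* and proved a general barrier to it.

Their Theorem 1 starts from an injective encoder and a learner that, on some task, reaches encoded accuracy $1/2+\lambda$ from $m$ samples with probability $3/4$. The adversary enlarges the concept class by all $2^\nu$ labelings of $\nu$ new points. It then distinguishes two tasks with probability $2/3$ from $n=m+16\log 9/\lambda^2$ encoded samples. The proof needs the sampled new points to be distinct, so it takes $\nu$ of order $n^2$. (The printed bound on $\nu$ omits $m$.)

This attack presents the learner with a task that is too hard for $m$ samples. It says nothing about an encoder designed for one fixed class, all of whose tasks are easy. Two questions remain: a) which classes admit a secure learnable obfuscation, and b) how strong an attack is available on the others? Our contributions are as follows.

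(1) We prove impossibility for every class that is not a family of arcs on a circle (Theorem 1(a)). The class is not enlarged, the encoder may be randomized and lossy, and the learner need only succeed on one task.

(2) We construct a secure learnable obfuscation for every family of arcs (Theorem 2). Together these results give an exact characterization (Corollary 1).

(3) We give stronger, efficient attacks on richer classes (Theorem 1(b,c)). We also show that on a fixed finite domain the guaranteed advantage must tend to zero as $m$ grows (Theorem 3).

The table compares the attacks. Advantage $\eta$ means success probability $(1+\eta)/2$.

| Result | Encoder | Structure needed in the class | Samples | Advantage |
|---|---|---|---|---|
| [15, Thm. 1] | injective, deterministic given the key | shattered set of size about $n^2$ | $n=m+16\log 9/\lambda^2$ | $1/3$ |
| Thm. 1(c) | arbitrary | shattered set of size $O(m/\lambda+1/\lambda^2)$ | $m+\lceil16/\lambda^2\rceil$ | $1/2$ |
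| Thm. 1(b) | arbitrary | anchored star of size $O(m^3/\lambda^2)$ | $4(m+2)$ | $\Omega(\lambda^2/m^3)$ |
| Thm. 1(a) | arbitrary | any non-circular restriction to $\nu$ points | $\mathrm{poly}(m/\lambda)$ | $\nu^{-\mathrm{poly}(m/\lambda)}$ |

## 2 PRELIMINARIES AND RELATED WORKS

### 2.1 Concept Classes

A concept class $C$ is a set of functions $h:\mathcal X\to\{\pm1\}$. A concept *separates* two sets if it is constant on each, with different values.

**Definition 1 (Circular Class).** A class on a finite domain is *circular* if the domain can be arranged on a circle so that $h^{-1}(1)$ is an arc for every $h\in C$.

**Definition 2 (Anchored Star).** Points $x_0,x_1,\dots,x_\nu$ form an *anchored star* of size $\nu$ if, for each $j\ge1$, some concept separates $\{x_0,x_j\}$ from $\{x_i:i\ne0,j\}$.

This is a variant of the star sets of Hanneke and Yang [10].

### 2.2 Results Used

**Tucker's theorem [14].** View a 0/1 matrix as a bipartite graph on its rows and columns. The columns can be ordered so that the ones of every row are consecutive if and only if there is no *asteroidal triple* of columns. This means three columns, each two of which are joined by a path that uses no row containing the third.

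**Polynomial inequalities [3].** Let $p$ be a real polynomial of degree at most $d$.

- (Markov) On an interval of length $l$, $\max|p'|\le(2d^2/l)\max|p|$.
- (Chebyshev) If $|p|\le1$ on $[0,1]$, then $|p(\alpha)|\le(2|2\alpha-1|)^d$ outside $[0,1]$. Hence $|p|\le(6H)^d$ on $[-H,H]$ for $H\ge1$.

**Consistent learners [2].** In a class of constant VC dimension, any hypothesis consistent with $O(\epsilon^{-1}\log\frac1{\epsilon\delta})$ i.i.d. samples labeled by a member of the class has error at most $\epsilon$, with probability at least $1-\delta$.

## 3 LEARNABLE OBFUSCATION

### 3.1 Encoders and Learners

A *task* of $C$ is a pair $(\mathsf D,h)$ with $h\in C$ and $\Pr_{x\sim\mathsf D}[h(x)=1]=1/2$. Because of this balance, the labels alone reveal nothing about the task.

An *encoder* draws a secret key $\theta$ once and maps each sample $(x,y)$ to $(T_X(x,\theta),T_Y(y,\theta))$. The map $T_X$ is arbitrary and may use fresh randomness on each call. We call its outputs *ciphertexts*. The two *code words* $T_Y(\pm1,\theta)$ are distinct and determined by the key. This model contains the encoders of [15, Definition 5].

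**Definition 3 (Weak Learnability).** Let $m\ge1$ and $0<\lambda\le1/2$. An algorithm $\mathsf{Alg}$ *$(m,\lambda)$-learns* a task if, given $m$ encoded i.i.d. samples, it returns with probability at least $3/4$ a function $\hat h$ such that
$$\Pr_{x\sim\mathsf D,\,T_X}\big[\hat h(T_X(x,\theta))\ne T_Y(h(x),\theta)\big]\le 1/2-\lambda .$$
The probability $3/4$ is over the key, the encoded samples and the coins of $\mathsf{Alg}$.

### 3.2 Adversarial Inference

**Definition 4 (Advantage).** An adversary receives $n$ encoded i.i.d. samples of a task and outputs a bit. Its *advantage* is the supremum, over pairs of tasks of $C$, of the difference between its two probabilities of outputting 1.

This is the experiment of [15, Theorem 1], with both tasks required to belong to $C$. The adversary chooses the distributions, but sees no plaintext and has no encoding oracle. Efficient adversaries are polynomial-size circuits.

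Randomized encoders are needed to make the question meaningful, since a deterministic injective encoder reveals which samples are repeated. None of our attacks relies on repeated ciphertexts.

## 4 BARRIER TO LEARNABLE OBFUSCATION

### 4.1 Intuition

Suppose $x$ and $x'$ have the same label, and mix them in proportions $1-\alpha$ and $\alpha$. Given the key and the ciphertexts of the other label, the mean of any statistic is a polynomial in $\alpha$. Security prevents the even moments of this polynomial from growing, which forces the polynomial itself to be nearly constant. So $x$ can be replaced by $x'$ even while the ciphertexts of the other label are held fixed.

These replacements act like moves in a sliding puzzle. On a circle, pieces cannot pass each other. In a non-circular class, Tucker's theorem supplies enough room to exchange two groups of samples while a third stays fixed. Gluing such exchanges together gives many groups that can be permuted freely without the learner noticing. The learner would then predict randomly assigned labels, which is impossible.

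### 4.2 Impossibility Result

**Theorem 1 (Impossibility).** *Fix a class $C$ and any encoder. Suppose $\mathsf{Alg}$ $(m,\lambda)$-learns at least one task of $C$, and put $s=m+2$.*

*(a) Suppose the restriction of $C$ to some $\nu$ points is not circular. Put $k=2\lceil5s/\lambda^2\rceil$. Then an adversary with $8k^{18}$ samples has advantage greater than $\nu^{-k^{20}}$. It runs $\mathsf{Alg}$ and the returned hypotheses a number of times bounded in terms of $k$, and applies a fixed Boolean function to the predictions.*

*(b) Suppose $C$ has an anchored star of size at least $6s^3/\lambda^2$. Then an efficient adversary with $4s$ samples and one call to $\mathsf{Alg}$ has advantage at least $\lambda^2/(5s^3)$.*

*(c) Suppose $C$ shatters an even number $\nu\ge\max\{8m/\lambda,\,32/\lambda^2\}$ of points. Then an efficient adversary with $m+\lceil16/\lambda^2\rceil$ samples and one call to $\mathsf{Alg}$ has advantage greater than $1/2$.*

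The proof is in Appendices A–D. Part (c) uses the train-and-validate attack of [15], with an analysis that permits repeated points. Parts (a) and (b) need different attacks, because every task may be learnable.

### 4.3 Implications

**Three concepts suffice.** On four points, take the concepts whose positive sets are $\{x_0,x_1\}$, $\{x_0,x_2\}$ and $\{x_0,x_3\}$. This class is not circular, since $x_0$ would need three neighbors. Part (a) therefore applies to a class of VC dimension one. It also applies, with $\nu=4$, to every class of VC dimension at least four.

**Standard classes fail at every polynomial sample complexity.** Halfplanes have the anchored star $x_0=(0,-\nu^2)$, $x_j=(j,j^2)$, witnessed by the halfplanes $\{(a,b):b<2ja-j^2+1/2\}$. Axis-parallel rectangles have the star $x_0=(0,0)$, $x_j=(j,\nu+1-j)$, witnessed by the rectangles with corners $x_0$ and $x_j$. With $\kappa$-bit coordinates, part (b) thus breaks every efficient scheme for either class in which $m$ and $1/\lambda$ are polynomial in $\kappa$.

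**Scope of part (a).** Its advantage is very small, but it does not depend on the key length, the ciphertext length or any security parameter. It rules out computational security when $m$ and $\lambda$ are fixed. It does not rule out negligible advantage when $m$ grows polynomially with the security parameter.

## 5 POSSIBILITY OF LEARNABLE OBFUSCATION

### 5.1 A Construction

Let $C$ be circular, and let $r(x)\in\{0,\dots,|\mathcal X|-1\}$ be the position of $x$ on the circle. Fix an integer $K\ge1$. A *tag* is an element of $W=\{0,\dots,K|\mathcal X|-1\}\times\{\pm1\}$. Define
$$f\big((v,e),(v',e')\big)=e\,e'\,\mathrm{sgn}(v'-v)\in\{-1,0,1\}.$$

**Algorithm 1 (Encoding a Circular Class).**

1. The key is a uniform permutation $\pi$ of $W$ and a uniform matrix $P\in\mathbb Z_3^{W\times W}$.
2. To encode $x$, draw $u\in\{0,\dots,K-1\}$ and $e\in\{\pm1\}$ uniformly. Set $w=(Kr(x)+u,\,e)$.
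3. Output $i=\pi(w)$, the row $P[i,\cdot]$, and the masked column $\big(P[j,i]+f(\pi^{-1}(j),w)\big)_{j\in W}$. Leave the label unchanged.

Step 3 is a one-time-pad version of the small-domain scheme of Lewi and Wu [12].

For a succinct version we use *private-key two-input functional encryption*. A functional key for $f$ lets anyone compute $f(w,w')$ from encryptions of $w$ and $w'$. Given that key, encryptions of two lists with the same matrix of $f$-values are computationally indistinguishable. Such schemes follow from general-purpose private-key functional encryption [4], or from indistinguishability obfuscation and one-way functions [4, 9].

**Theorem 2 (Possibility).** *Let $C$ be circular.*

*(a) Under Algorithm 1, every concept of $C$ is PAC learnable from $O(\epsilon^{-1}\log\frac1{\epsilon\delta})$ encoded samples, under every distribution. Every adversary with $n$ samples, even an unbounded one, has advantage at most $n^2/K$.*

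*(b) Suppose private-key two-input functional encryption exists, and $r$ is computable in time polynomial in the security parameter. Then a polynomial-time encoder and learner achieve the same sample complexity, and every efficient adversary has negligible advantage.*

The proof is in Appendix E. Theorems 1(a) and 2 immediately give the characterization.

**Corollary 1 (Characterization).** *Let $C$ be a class on a finite domain that contains a non-constant concept. The following are equivalent.*

1. *$C$ is circular.*
2. *There are $m,\lambda$ such that, for all $n$ and $\eta>0$, some encoder allows one task to be $(m,\lambda)$-learned and limits all $n$-sample adversaries to advantage $\eta$.*
3. *There is a function $m(\epsilon,\delta)$ such that, for all $n$ and $\eta>0$, some encoder allows $C$ to be PAC learned from $m(\epsilon,\delta)$ samples and limits all $n$-sample adversaries to advantage $\eta$.*

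*Under the assumption of Theorem 2(b), the equivalence also holds for efficient schemes with negligible advantage against efficient adversaries, where the sample complexity and $\lambda$ do not depend on the security parameter.*

Every class of two concepts is circular: arrange the points by their label pairs in the order $++,\,+-,\,--,\,-+$. Theorem 1 of [15] starts from such a class. For randomized encoders, some enlargement of that class is therefore unavoidable.

### 5.2 The Advantage Must Depend on the Sample Complexity

**Theorem 3.** *For every finite $\mathcal X$ and $\eta>0$ there are an integer $m$, an encoder and a learner with the following properties. The learner $(m,1/8)$-learns every task on $\mathcal X$. Every adversary has advantage at most $\eta$, however many samples it receives.*

The proof is in Appendix F, and we make no efficiency claim for this encoder. The theorem shows that the advantage in Theorem 1(a) cannot be independent of $m$. The same holds for the size of the shattered set in Theorem 1(c).

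## 6 ADDITIONAL RELATED WORK

**Instance Encoding.** Carlini et al. [6] give distinguishing attacks on encoders without a secret key. In [7] the attacks are extended to keyed encoders by giving the adversary an encoding oracle. Theorem 1 needs no such oracle. Conversely, Theorem 2 claims security only in the experiment of Definition 4, and not against chosen individual plaintexts. Esfahanizadeh et al. [8] study entropy-based privacy scores for keyed encoders. These works do not characterize the classes that can be encoded securely.

**Order-Revealing Encryption.** Bun and Zhandry [5] learn thresholds from examples under order-revealing encryption and note the application to learning from encrypted data. Theorem 2 builds on their idea. It breaks ties at random and hides the origin of the circle with random signs, using the classical link between circular orders and switching classes of transitive tournaments [1].

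**Proof Techniques.** Taking even moments of averages rooted at fixed samples is familiar from flag algebras [13]. Theorem 3 uses the scaling property of stable random measures [11].

## 7 CONCLUSION

At a fixed sample complexity, a finite class admits secure learnable obfuscation exactly when it is circular. For classes with large anchored stars, the impossibility extends to all polynomial sample complexities. We leave open whether every non-circular class admits an efficient attack with advantage inverse-polynomial in $m$.

## A TESTS USED IN THE PROOF OF THEOREM 1

A *test of size $G$* receives the two code words and, for each, a group of $G$ ciphertexts of independent samples carrying that code word. It is not told which code word encodes $+1$. It outputs $\pm1$.

**Lemma 1.** *Every test of size $G\ge2$ defines an adversary with $4G$ samples. If that adversary has advantage at most $\eta$, then the means of the test on any two tasks differ by at most $4\eta$.*

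*Proof.* By Chebyshev's inequality, both labels occur at least $G$ times with probability at least $1-1/G\ge1/2$. This event is independent of the key, and its probability is the same for all tasks. When it occurs, the adversary runs the test on the first $G$ samples of each label and outputs 1 if the test outputs $+1$. Otherwise it outputs 0. A difference $\Delta$ between means gives advantage at least $\Delta/4$. ∎

Replace any prediction of $\hat h$ that is not a code word by the lexicographically smaller code word. This cannot increase the error. Let $c$ be one minus twice the encoded error of $\hat h$. On the learned task, $\mathbb E c^2\ge\frac34(2\lambda)^2=3\lambda^2$.

The *clean test* has size $s$. It forms $s$ encoded samples with independent fair labels and trains on the first $m$. It scores each of the last two as $+1$ if predicted correctly and $-1$ otherwise, and outputs the product. Its mean is $\mathbb E c^2$. So if its adversary has advantage at most $\eta$, then
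$$\mathbb E c^2\ge3\lambda^2-4\eta\quad\text{on every task of }C.\tag{1}$$

## B PROOF OF THEOREM 1(a)

Set
$$L=k^8,\qquad N=kL,\qquad \gamma=k^{-k}/\nu,\qquad \zeta=5s/k^3,\qquad \eta=\nu^{-k^{20}}.$$
We have $\nu\ge4$, $k\ge40s\ge120$ and $\lambda^2\ge10s/k$. Assume, for a contradiction, that the adversaries defined by the clean test and by the tests in Lemma 2 all have advantage at most $\eta$. These tests have size at most $2N^2$, so the adversaries use at most $8k^{18}$ samples.

### B.1 Prediction tables

Draw the coins of $\mathsf{Alg}$ once and regard them as part of $\theta$. Given a word $w\in\mathcal X^N$, encode its letters under $\theta$ to obtain $z_1,\dots,z_N$.

For $i\in[N]^s$, with repetitions allowed, and $y\in\{\pm1\}^{s-1}$, run $\mathsf{Alg}$ on the samples $(z_{i_l},T_Y(y_l,\theta))$, $l\le m$. Let $g$ be the returned hypothesis, with its outputs decoded to $\pm1$. Define
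$$\tau(i,y)=y_{m+1}\,g(z_{i_{m+1}})\,g(z_{i_{m+2}}).$$
The finite array $\tau=\tau_w$ is the *table* of $w$.

Suppose two possibly random words $w,w'$ have the same fixed letters on $R\subseteq[N]$. Put
$$d_R(w,w')=\max_\varphi\ \mathbb E\,\Big|\,\mathbb E[\varphi(\tau_w)\mid\theta,z_R]-\mathbb E[\varphi(\tau_{w'})\mid\theta,z_R]\,\Big|,$$
where $\varphi$ ranges over functions from tables to $[-1,1]$. By convexity, the maximum is attained at a $\pm1$-valued $\varphi$. The quantity $d_R$ satisfies the triangle inequality. By Jensen's inequality it does not increase when $R$ shrinks, and it bounds the total variation distance between the two tables.

### B.2 Replacing letters while the other label is fixed

**Lemma 2.** *Let $h\in C$ separate $\{x,x'\}$ from a set $Y$ with $1\le|Y|\le3$. Let $[N]=R\sqcup B$, and let $w$ have fixed letters from $Y$ on $R$ and the letter $x$ on $B$. Obtain $w'$ by writing $x'$ on a uniformly random $q$-subset of $B$, where $0\le q\le|B|$. Then $d_R(w,w')\le\gamma$.*

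*Proof.* Fix a $\pm1$-valued $\varphi$. For now, let the letters on $R$ be independent and uniform in $Y$. Let each letter on $B$ independently be $x'$ with probability $\alpha$ and $x$ otherwise. Write
$$t(\alpha)=\mathbb E[\varphi(\tau)\mid\theta,z_R]=\sum_{j=0}^{|B|}a_j\alpha^j,\qquad M(\alpha)=\mathbb E\,t(\alpha)^{2N}.$$
The coefficients $a_j$ are bounded functions of $(\theta,z_R)$. We regard $t$ and $M$ as polynomials on all of $\mathbb R$.

Consider the following test. It guesses, by a fair coin, which code word encodes $h(x)$. It fills $R$ once from the other group. It then fills $B$ a total of $2N$ times with fresh ciphertexts from the guessed group. It computes the $2N$ tables according to its guess, with the same coins for $\mathsf{Alg}$ throughout, and outputs the product of their $\varphi$-values.

Run this test on the task for $h$ whose two conditional distributions are $(1-\alpha)x+\alpha x'$ and the uniform distribution on $Y$. Its mean is $\frac12(M(\alpha)+\widetilde M(\alpha))$, where $\widetilde M$ is the mean under a wrong guess. Under a wrong guess, only the $|R|$ ciphertexts placed on $R$ depend on $\alpha$. Hence $\widetilde M$ is a polynomial of degree at most $N$, bounded by 1 on $[0,1]$.

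By Lemma 1, the polynomial $M+\widetilde M-M(0)-\widetilde M(0)$ is bounded by $8\eta$ on $[0,1]$. Its degree is at most $2N^2$. Put $H=(11N^2/\gamma)^2$. Since $k\le\nu^{k/8}$,
$$6H\le\nu^2k^{3k}\le\nu^{2+3k^2/8},\qquad\text{so}\qquad 8\eta(6H)^{2N^2}\le1 .$$
Applying Chebyshev's bound to both polynomials gives, for $|\alpha|\le H$,
$$M(\alpha)\le1+2+(6H)^N\le(9H)^N.$$

The letters of $w$ on $R$ occur with probability at least $3^{-N}$. From now on we condition on those letters. As $t^{2N}\ge0$, we obtain $\mathbb E\,t(\alpha)^{2N}\le(27H)^N$. Therefore
$$\mathbb E|t(\alpha)|\le\sqrt{27H}\qquad(|\alpha|\le H).$$

Let $t_q$ be the mean of $\varphi$, given $(\theta,z_R)$, when $x'$ is written on a uniform $q$-subset. With $b=|B|$, we have $t(\alpha)=\sum_q\binom bq\alpha^q(1-\alpha)^{b-q}t_q$. The change from the monomial basis to the Bernstein basis gives
$$t_q-t_0=\sum_{j=1}^{q}\frac{\binom qj}{\binom bj}\,a_j .$$
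Let $\xi=\mathrm{sgn}(t_q-t_0)$. The polynomial $\mathbb E[\xi\,t(\alpha)]$ has degree at most $N$ and is bounded by $\sqrt{27H}$ on $[-H,H]$. Applying Markov's polynomial inequality $j$ times yields $|\mathbb E[\xi a_j]|\le\sqrt{27H}\,(N^2/H)^j/j!$. Thus
$$\mathbb E|t_q-t_0|\le\sqrt{27H}\,\big(e^{N^2/H}-1\big)\le 11N^2/\sqrt H=\gamma.\qquad∎$$

### B.3 Merging and exchanging letters

Fix $x_0$ among the $\nu$ points. Form a matrix whose columns are the other points, with one row $\{x:h(x)\ne h(x_0)\}$ for each restricted concept. An ordering with consecutive ones would make the restriction circular. So Tucker's theorem gives an asteroidal triple $x_1,x_2,x_3$.

Explicitly, whenever $\{a,b,d\}=\{1,2,3\}$, there is a path $x_a=u_0,u_1,\dots,u_r=x_b$ with $r\le\nu$, together with concepts $h_1,\dots,h_r$, such that
$$h_l\text{ separates }\{u_{l-1},u_l\}\text{ from }\{x_d,x_0\}.\tag{2}$$

**Lemma 3.** *(i) Let $(p,p',q,q')$ be any ordering of $x_0,\dots,x_3$. Let $[N]=B\sqcup V\sqcup V'$, and let $w$ have letters $p,q,q'$ on these parts. Obtain $w'$ by writing $p'$ on a uniform subset $B'\subseteq B$ of prescribed size. Then $\tau_w$ and $\tau_{w'}$ are within total variation distance $2\nu\gamma$.*

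*(ii) Let $[N]=R\sqcup A\sqcup A'$. Let $w$ have letters $x_0,x_2,x_3$ on these parts, and let $\bar w$ have letters $x_0,x_3,x_2$. Then $d_R(w,\bar w)\le3\nu\gamma$.*

*Proof.* (i) First suppose $x_0\in\{q,q'\}$. Take the path (2) from $p'$ to $p$, and let $i$ be the least index with $h_i(p)=h_i(u_i)$. For $l<i$, the concept $h_l$ separates $\{u_{l-1},u_l\}$ from $\{p,q,q'\}$. For each fixed $B'$, Lemma 2 therefore lets us change the letter on all of $B'$ from $u_0$ to $u_1$, and so on up to $u_{i-1}$, at cost $\gamma$ per step. Average over $B'$. Now $h_i$ separates $\{p,u_{i-1}\}$ from $\{q,q'\}$, so one more application of Lemma 2 reaches $w$. The total cost is at most $\nu\gamma$.

Next suppose $x_0\in\{p,p'\}$. Take the path from $q'$ to $q$, and let $i$ be the least index with $h_i(q)=h_i(u_i)$. For $l<i$, the concept $h_l$ separates $\{u_{l-1},u_l\}$ from $\{p,p',q\}$. In both $w$ and $w'$, change the letter on $V'$ step by step to $u_{i-1}$. Since $h_i$ separates $\{p,p'\}$ from $\{q,u_{i-1}\}$, Lemma 2 compares the two resulting words. The total cost is at most $(2i-1)\gamma\le2\nu\gamma$.

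(ii) Move the letter on $A$ from $x_2$ to $x_1$. Then move the letter on $A'$ from $x_3$ to $x_2$. Finally move the letter on $A$ from $x_1$ to $x_3$. Use the paths (2). In each step, the concept separates the moving letters from both stationary letters, so Lemma 2 applies with a fixed set containing $R$. There are at most $3\nu$ steps. ∎

### B.4 Swappable blocks

Let $A,A'\subseteq[N]$ be disjoint sets of size $L$, and let $R$ be their complement. A *template* is a tuple $\sigma\in(R\cup\{\mathsf A,\mathsf A'\})^s$. Let $e(\sigma,y)$ be the average of $\tau(i,y)$ when each symbol in $\sigma$ is replaced by an independent uniform index from the corresponding set. Let $\bar\sigma$ be $\sigma$ with the two symbols exchanged.

Call $(A,A')$ *swappable* in $\tau$ if $|e(\sigma,y)-e(\bar\sigma,y)|\le\zeta$ for all $\sigma$ and $y$. This is a property of $(\tau,A,A')$ alone.

**Lemma 4.** *For the word $w$ of Lemma 3(ii) with $|A|=|A'|=L$, the pair $(A,A')$ is swappable in $\tau_w$ except with probability $k^{-k/2}$.*

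*Proof.* Put $\mu(\sigma,y)=\mathbb E[e(\sigma,y)\mid\theta,z_R]$. Given $(\theta,z_R)$, the other $2L$ ciphertexts are independent, and changing one changes $e(\sigma,y)$ by at most $2s/L$. McDiarmid's inequality gives
$$\Pr\big[|e(\sigma,y)-\mu(\sigma,y)|>\zeta/3\big]\le2e^{-\zeta^2L/(36s^2)}\le2e^{-k^2/2}.$$

Exchanging the positions of $A$ and $A'$ shows that $\mu(\bar\sigma,y)$ is the conditional mean of $e(\sigma,y)$ under $\bar w$. By Lemma 3(ii) and Markov's inequality,
$$\Pr\big[|\mu(\sigma,y)-\mu(\bar\sigma,y)|>\zeta/3\big]\le9\nu\gamma/\zeta\le k^{3-k}.$$

If none of these events occurs, the pair is swappable. There are at most $(2N)^s\le k^{k/4}$ pairs $(\sigma,y)$, and $k^{k/4}(2e^{-k^2/2}+k^{3-k})\le k^{-k/2}$. ∎

The *score* of a labeling $\ell:[N]\to\{\pm1\}$ in a table $\tau$ is
$$S(\tau,\ell)=\mathbb E_{i\in[N]^s}\Big[\ell(i_s)\,\tau\big(i,(\ell(i_1),\dots,\ell(i_{s-1}))\big)\Big].$$

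**Lemma 5.** *Let $B_1,\dots,B_k$ partition $[N]$ into blocks of size $L$, and suppose every pair $(B_j,B_{j+1})$ is swappable in $\tau$. Then every balanced labeling that is constant on blocks has score less than $\lambda^2$.*

*Proof.* Exchanging the labels of $B_j$ and $B_{j+1}$ changes the score by at most $\zeta$. To see this, condition on the indices of $i$ outside the two blocks and on which block contains each remaining index. The first score is then an average of terms $\pm e(\sigma,y)$. The second is the same average with $\bar\sigma$ in place of $\sigma$.

Any two balanced block labelings differ by at most $k^2$ adjacent exchanges. Their scores therefore differ by at most $k^2\zeta=5s/k$.

Now choose a balanced block labeling uniformly at random. The block of $i_s$ contains an earlier index of $i$ with probability at most $s/k$. Otherwise, given the labels of the earlier indices, $\ell(i_s)$ has mean at most $s/(k-s)\le2s/k$ in absolute value. So the mean score is at most $3s/k$. Every such labeling thus has score at most $8s/k<\lambda^2$. ∎

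### B.5 Gluing

For $1\le j\le k-1$, define a law $\mathsf P_j$ on tuples $(\tau,U_1,U_2,U_3,U_0)$. Choose a uniform ordered partition of $[N]$ with
$$|U_1|=(j-1)L,\qquad|U_2|=|U_3|=L,\qquad|U_0|=(k-j-1)L,$$
and let $\tau$ be the table of the word with letter $x_a$ on $U_a$. Recall that $\nu\gamma=k^{-k}$. We establish three facts.

*The middle pair is swappable.* Lemma 3(i) lets us replace $x_1$ by $x_0$ inside $U_0\cup U_1$. By Lemma 4, the pair $(U_2,U_3)$ is then swappable under $\mathsf P_j$ except with probability $k^{-k/2}+2k^{-k}$.

*Consecutive laws agree.* For $j\le k-2$, compare
$$(\tau,\ U_1\cup U_2,\ U_3,\ U_0)\text{ under }\mathsf P_j\qquad\text{and}\qquad(\tau,\ U_1,\ U_2,\ U_3\cup U_0)\text{ under }\mathsf P_{j+1}.\tag{3}$$
The three parts have the same sizes on both sides. By Lemma 3(i), the first law is within $2k^{-k}$ of the law with letters $(x_1,x_3,x_0)$ on the three parts. That law is within $2k^{-k}$ of the one with letters $(x_1,x_2,x_0)$, by the case $B'=B$. This in turn is within $2k^{-k}$ of the second law. So the two laws in (3) are within $6k^{-k}$.

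*The middle labeling scores well.* By (2), some $h\in C$ separates $x_1$ from $x_0$. Under $\mathsf P_{k/2}$, let $\ell$ equal $h(x_1)$ on $U_1\cup U_2$ and $h(x_0)$ elsewhere. It is balanced. Two applications of Lemma 3(i) replace the word by one with $x_1$ on $U_1\cup U_2$ and $x_0$ elsewhere, at total variation cost $4k^{-k}$.

For this last word, the labels of a uniform tuple $i$ are independent and fair, and its indices are distinct except with probability $s^2/(2N)$. The mean score is therefore within $s^2/N$ of $\mathbb E c^2$ on the task for $h$ supported on $\{x_0,x_1\}$. By (1),
$$\mathbb E_{\mathsf P_{k/2}}S(\tau,\ell)\ge3\lambda^2-4\eta-s^2/N-8k^{-k}\ge2\lambda^2 .$$
Since $S\le1$, we have $S(\tau,\ell)\ge\lambda^2$ with probability at least $\lambda^2$.

Now sample from $\mathsf P_1,\dots,\mathsf P_{k-1}$ in succession, coupling each sample to the previous one so that the tuples in (3) coincide except with probability $6k^{-k}$. All spaces are finite, so this is done by maximal coupling and conditional sampling. The probability that some coincidence fails, or some middle pair is not swappable, is at most
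$$k\big(k^{-k/2}+8k^{-k}\big)<1/k<\lambda^2 .$$
Hence there is an outcome in which none of these failures occurs and the middle labeling has score at least $\lambda^2$.

In this outcome all the samples share one table $\tau$. There is also a partition $B_1,\dots,B_k$ such that the $j$-th sample has $U_1=B_1\cup\dots\cup B_{j-1}$, $U_2=B_j$ and $U_3=B_{j+1}$. All adjacent blocks are swappable, yet a balanced block labeling has score at least $\lambda^2$. This contradicts Lemma 5. ∎

## C PROOF OF THEOREM 1(b)

At least half of the concepts witnessing the star give $x_0$ the same label. Keep only the corresponding points, say $x_1,\dots,x_r$ with $r\ge3s^3/\lambda^2$. Let $U$ be uniform on them, and let $U_{-j}$ be uniform on all but $x_j$.

The *mixing test* has size $s$. It names the groups 1 and 2 and draws $u_1,u_2$ independently and uniformly from $[0,1]$. For each of $m$ training samples, it chooses a fair $a\in\{1,2\}$ and uses the code word of group $a$. It takes the ciphertext from group 1 with probability $u_a$, and from group 2 otherwise. It trains, and then outputs the product of the scores on two fresh, correctly labeled samples, as the clean test does.

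The law of this procedure does not depend on the naming of the groups. In the analysis we may therefore take group 1 to be the one with the label of $x_0$. Let $\eta$ be the larger of the advantages obtained from the clean test and the mixing test.

Write $\Psi(\alpha;F,V)$ for the mean of the mixing test when group 1 encodes $(1-\alpha)x_0+\alpha F$ and group 2 encodes $V$. This is a polynomial in $\alpha$ of degree at most $s$. For $(F,V)=(x_j,U_{-j})$, the input is a task of $C$ for every $\alpha\in[0,1]$. Lemma 1 and Markov's polynomial inequality give
$$|\Psi'(0;x_j,U_{-j})|\le4s^2\eta.$$

The derivative $\Psi'(0;F,V)$ is a sum of $s$ terms. Each is the change in the mean when one of the $s$ samples used, if it comes from group 1, is drawn from $F$ instead of $x_0$. Each term is affine in $F$. It changes by at most $4s/r$ when $U_{-j}$ is replaced by $U$, because these distributions are at total variation distance $1/r$. Averaging over $j$ gives
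$$|\Psi'(0;U,U)|\le4s^2\eta+4s^2/r.\tag{4}$$

We now compute this derivative directly. Let $Q(u_1,u_2)=\mathbb E c^2$ when the groups encode $x_0$ and $U$, training uses $(u_1,u_2)$, and $c$ is measured on correctly labeled samples from the two groups. Replacing $x_0$ by $(1-\alpha)x_0+\alpha U$ multiplies both effective training parameters by $1-\alpha$. It also multiplies the correlation $c$ of any fixed hypothesis by $1-\alpha$. Hence
$$\Psi(\alpha;U,U)=(1-\alpha)^2\iint_{[0,1]^2}Q\big((1-\alpha)u_1,(1-\alpha)u_2\big)\,du_1du_2=\iint_{[0,1-\alpha]^2}Q .$$

We have $Q\ge0$. Also $Q(1,u)\ge(1-u)^mQ(1,0)$, by restricting to the event that none of $m$ independent coins of bias $u$ selects group 1. It follows that
$$-\Psi'(0;U,U)\ge\int_0^1Q(1,u)\,du\ge\frac{Q(1,0)}{s}\ge\frac{3\lambda^2-4\eta-2s/r}{s}.$$
The last step applies (1) to the task with conditional distributions $x_0$ and $U_{-1}$.

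Combining this with (4) gives
$$4(s^3+1)\eta\ge3\lambda^2-(4s^3+2s)/r\ge\lambda^2 .$$
Thus $\eta\ge\lambda^2/(5s^3)$. ∎

## D PROOF OF THEOREM 1(c)

The adversary trains on $m$ samples and scores the next $t=\lceil16/\lambda^2\rceil$ predictions as $\pm1$. It outputs 1 if their average is at least $\lambda$. On the learned task, Hoeffding's inequality shows that it outputs 1 with probability at least $\frac34(1-e^{-8})$.

Now take the uniform distribution on the shattered set and a uniformly random balanced labeling $\ell$. Replacing invalid predictions by a code word only increases the probability of outputting 1, so assume all predictions are code words. Condition on the key, the training plaintexts, their labels and the hypothesis.

Let $g(x)\in[-1,1]$ be the mean decoded prediction on a fresh encoding of $x$, so that $c=\nu^{-1}\sum_xg(x)\ell(x)$. At most $m$ points have been seen. The labels of the other $u\ge2$ points are uniformly arranged, and their sum is at most $m$ in absolute value. Hence $\mathbb Ec\le2m/\nu\le\lambda/4$. The variance formula for a random permutation, with sums and averages over the unseen points, gives
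$$\mathrm{Var}\,c=\frac{\sum(g-\bar g)^2\sum(\ell-\bar\ell)^2}{\nu^2(u-1)}\le\frac2\nu .$$

The empirical average has the same mean as $c$ and variance at most $2/\nu+1/t\le\lambda^2/8$. By Chebyshev's inequality, it reaches $\lambda$ with probability at most $2/9$. The same bound holds for some fixed balanced labeling, which gives a task of $C$. Finally, $\frac34(1-e^{-8})-\frac29>\frac12$. ∎

## E PROOF OF THEOREM 2

*Learnability.* Take ciphertexts of tags $w,w'$ with indices $i,i'$. Entry $i$ of the second masked column, minus entry $i'$ of the first row, equals $f(w,w')$. This value is zero exactly when the positions $v,v'$ coincide.

For three distinct positions, the product $-f(w,w')f(w',w'')f(w'',w)$ does not depend on the signs in the tags. It equals $+1$ exactly when $v,v',v''$ are in increasing cyclic order. So anyone can decide whether a ciphertext lies in the closed arc between two others.

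The positions are i.i.d. and are labeled by an arc. The learner outputs a consistent arc whose endpoints are positive examples, or the empty arc if there are none. Arcs have VC dimension at most 3, which gives the stated sample complexity.

*The comparison matrix does not depend on the task.* Give sample $a$ the real position $\tilde v_a=r(x_a)+\omega_a$, where $\omega_a$ is uniform in $[0,1)$, and take $v_a=\lfloor K\tilde v_a\rfloor$. Define
$$\widetilde F_{ab}=e_ae_b\,\mathrm{sgn}(\tilde v_b-\tilde v_a).$$
Condition on the labels. The positive samples are i.i.d. and atomless in one arc, and the negative samples are i.i.d. and atomless in the complementary arc. So the linear order of the $\tilde v_a$ is a rotation of the following list: the positives in uniformly random order, then the negatives in an independent uniformly random order.

Moving the first element of a linear order to the end has the same effect on $\widetilde F$ as negating its sign $e_a$. The signs are uniform and independent of the positions, so rotations do not affect the law of $\widetilde F$. The joint law of $\widetilde F$ and the labels is therefore the same for all tasks.

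Except with probability $\binom n2/K$, the $v_a$ are distinct. In that case the matrix $F=(f(w_a,w_b))_{a,b}$ equals $\widetilde F$.

*Part (a).* For distinct tags, the indices in Algorithm 1 are uniform and distinct, and the released rows are uniform. A masked entry at an index $j$ belonging to a sample is determined by those rows and $F$. Every other masked entry has its own unused pad, so it is uniform and independent of the rest.

The ciphertexts can thus be simulated from $F$ alone. The encoded sample of every task is within $\binom n2/K$ of one common law, and the advantage is at most $n^2/K$.

*Part (b).* Take $K=2^\kappa$, where $\kappa$ is the security parameter. Replace Step 3 by encryptions of $w$ for both inputs, together with the functional key for $f$. The learner is unchanged.

For any two tasks, the tags and labels can be coupled so that the labels and the matrices $F$ agree, except with probability $n^2/2^\kappa$. When they agree, the encodings are indistinguishable by the security of the functional encryption scheme. Averaging over the coupling proves the claim. ∎

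## F PROOF OF THEOREM 3

Let $\beta>0$ be small and put $a=1-\beta^2$. For each $x\in\mathcal X$, independently, the key contains the following:

- a number $b_x=\max\{0,\frac12+\beta\xi_x\}$, where $\xi_x$ is standard Cauchy;
- a Poisson process of *weights* on $(0,\infty)$ with intensity $b_x\beta^2w^{-1-a}\,dw$;
- an independent uniform *name* in $[0,1]$ for each weight.

Given $b_x$, the weights below 1 have a sum with mean $b_x$ and variance at most $b_x\beta^2$. The expected number of larger weights is $b_x\beta^2/a$. So the total weight of $x$ tends to $1/2$ in probability as $\beta\to0$. Call the key *good* if all totals lie in $[0.4,1]$. This has probability $1-o(1)$.

With a good key, the encoder maps $x$ to each of its names with probability equal to the weight, and to $\bot$ with the remaining probability. With a bad key it always outputs $\bot$. Labels are unchanged.

*Security.* Let $p$ be the conditional distribution of one label. For a good key, the encoding of $p$ is determined by the named weights $p_xw$. Given the $b_x$, these form a Poisson process with intensity $(\sum_xp_x^ab_x)\beta^2w^{-1-a}\,dw$.

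Except with probability $o(1)$, no $b_x$ is truncated at zero. Without truncation, stability of the Cauchy law shows that $\sum_xp_x^ab_x$ is distributed as $A(\frac12+\beta\xi)$, where $\xi$ is standard Cauchy and
$$1\le A=\sum_xp_x^a\le|\mathcal X|^{\beta^2}.$$
Since $(A-1)/\beta\to0$ uniformly in $p$, this law is within $o(1)$ of that of $\frac12+\beta\xi$ in total variation.

The two labels use disjoint sets of points, so their processes are independent. The pair of processes is therefore within $o(1)$ of a law that does not depend on the task. For a good key, any number of encoded samples can be generated from this pair. Hence every adversary has advantage $o(1)$. Fix $\beta$ so that this is at most $\eta$ and the key is good with probability at least $7/8$.

*Learnability.* Predict $-1$ exactly on the names seen with label $-1$. Positive samples are never misclassified. A negative name of conditional mass $\rho=p_xw$ contributes $\rho(1-\rho/2)^m\le\min\{w,2/m\}$ to the expected unseen mass.

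On good keys all weights sum to at most $|\mathcal X|$. By dominated convergence, the expected unseen mass on good keys tends to zero as $m\to\infty$, uniformly over tasks. So for large $m$, with probability at least $3/4$, the seen negative names have conditional mass at least $1/4$. The encoded error is then at most $\frac12\cdot\frac34=\frac12-\frac18$. ∎
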